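\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{pb}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dft}{\operatorname{def}}
\allowdisplaybreaks

\begin{document}

\title{An Approximation Scheme for Age-Optimal Cache Updating with Correlated Time-Varying Popularities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a cache that holds $N$ time-sensitive files and can refresh at most $M$ of them per slot. The popularities are functions of an observed finite Markov chain that the cache can simulate. Files may differ and may be arbitrarily correlated, and the chain need not be ergodic. For every $\epsilon>0$ and all $N$ and $M$, we give a strategy whose average Age of Information (AoI) exceeds the optimum by at most $\epsilon B$, where $B$ is a square-root-law benchmark computed from the peak popularities. It uses $C(\epsilon)N^2$ operations and simulator calls per slot, after polynomial preprocessing. If the peak-to-average popularity ratio of every file is at most $\kappa$, its AoI is within a factor $1+2\kappa^2\epsilon$ of optimal. For bounded $\kappa$, a polynomial-time strategy is therefore asymptotically optimal as $N\to\infty$. Tang, Ciblat, Wang, Wigger and Yates obtained asymptotic optimality for independent identical files, a fixed ratio $N/M$ and an ergodic relaxed policy, and we show that their strategy can fail under correlation. Our constant $C(\epsilon)$ is very large, triply exponential in general. It cannot be made polynomial in $1/\epsilon$ unless $\mathrm{NP}=\mathrm{RP}$.
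\end{abstract}

\section{Introduction and Problem Statement}

A cache serves copies of $N$ files whose originals keep changing at a remote server. The link to the server carries only $M$ files per slot, so most copies are stale, and the cache has to choose which ones to refresh. The cost of serving a request is the \emph{Age of Information (AoI)} of the copy. We are interested in popularities that change over time and that may change together, as they do under a daily cycle or after a news event.

For constant popularities, Yates \emph{et al.}~\cite{yates} derived a square-root law for the update rates. Kenyon, Schabanel and Young~\cite{ksy} gave an approximation scheme for the closely related data broadcast problem with a bounded number of channels. Tang \emph{et al.}~\cite{tang} introduced Markov popularities. They impose the bandwidth constraint only on average, as in Whittle's relaxation~\cite{whittle}, solve the relaxed problem, and drop excess downloads at random. Their main result \cite[Theorem~3]{tang} states that the relative optimality gap of this strategy vanishes as $N\to\infty$, provided that the files have identical statistics (or form finitely many classes), that $N/M$ is fixed, and that the relaxed policy induces an ergodic chain. Their argument uses independence between files and gives the rate $O(1/\sqrt N)$.

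Later work on restless bandits and weakly coupled Markov decision processes obtains an $O(1/\sqrt N)$ gap for fully heterogeneous arms under a mixing assumption~\cite{zhw}. For identical arms, exponentially small and $O(1/N)$ gaps are known under non-degeneracy and local stability~\cite{hongexp,hong26}. These results need independent arms and a budget proportional to $N$, and their benchmark is the relaxed problem. Under correlation that benchmark can be off by a constant factor (Section~\ref{sec:limits}). Brown and Zhang~\cite{bz} allow many projects to share a finite-state Markov signal, and prove asymptotic optimality through a fluid dynamic program that tracks the signal.

Our result differs from \cite[Theorem~3]{tang} in five ways: i) all files may be different; ii) they may be arbitrarily correlated, and the running time does not depend on the number of joint states, given a simulator; iii) no ergodicity or mixing is needed; iv) $M$ is arbitrary, including $M=1$; and v) any accuracy is reached at every finite $N$, against the true optimum. For a relative guarantee we assume only bounded peak-to-average popularity ratios, which is automatic in the setting of that theorem. The price is a different strategy with very large constants. We do not improve the rates of \cite{tang,zhw,hongexp,hong26} in the settings where those apply.

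Several of our tools are borrowed. The recursive stochastic gradient method of Section~\ref{sec:sgd} is due to Cetin, Chen and Goldberg~\cite{ccg} and, independently, Zhang and Jaillet~\cite{zj}; we prove the variant that we need. Setting aside a cheap middle class of files is a standard device that also appears in~\cite{ksy}. Systematic sampling goes back to Madow~\cite{madow}, and is applied across time slots in~\cite{pc}. The main new step is Lemma~\ref{lem:relax}. It shows that any strategy can be smoothed causally on all time scales at once, with a loss that does not grow with the number of scales. This makes the number of gradient steps independent of $N$.

We turn to the model. Let $1\le M\le N$. The environment $(S_t)_{t\ge1}$ is a Markov chain on a finite set, with any initial law, and the cache does not influence it. The popularity of file $n$ in slot $t$ is
\[
w_{n,t}=\omega_n(S_t)\in[0,v_n],
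\]
where the peak values $v_n>0$ are known. The cache observes $S_t$ and has a \emph{simulator} that, given a state, samples the next one. We count as one operation a simulator call, an evaluation of some $\omega_n$, a uniform random draw, or a real arithmetic step, square roots included. In the model of \cite{tang} with independent files, $S_t$ is the vector of the $N$ popularity modes, and a simulator call amounts to $N$ draws from known distributions.

Let $u_{n,t}=1$ if file $n$ is downloaded in slot $t$, and $u_{n,t}=0$ otherwise. The ages satisfy $X_{n,1}=1$ and $X_{n,t+1}=1+(1-u_{n,t})X_{n,t}$. A \emph{strategy} chooses $u_{\cdot,t}$ from $S_1,\dots,S_t$ and private randomness, subject to $\sum_nu_{n,t}\le M$ in every slot.

\begin{pb}[Original problem]\label{pb:1}
Over all strategies $\pi$, minimize
\[
J_T(\pi)=\E_\pi\sum_{t=1}^T\sum_{n=1}^Nw_{n,t}X_{n,t},
\qquad\text{or}\qquad
a_\pi=\limsup_{T\to\infty}\frac{J_T(\pi)}{T}.
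\]
The two infima are denoted by $J_T^*$ and $a^*$.
\end{pb}

We keep track of finite horizons because a long-run average would hide an exponentially long start-up phase. Errors are measured in the unit
\begin{equation}\label{eq:B}
B=\min\Big\{\sum_n\frac{v_n}{d_n}\ :\ 0<d_n\le1,\ \sum_nd_n\le M\Big\}.
\end{equation}
From now on $d_n$ is the minimizer. It is the square-root law $d_n=\min(1,\eta\sqrt{v_n})$, with $\eta$ chosen so that $\sum_nd_n=M$. We say that the \emph{peak-to-average ratio is at most $\kappa$} if
\begin{equation}\label{eq:kappa}
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\E w_{n,t}\ge\frac{v_n}{\kappa}\qquad\text{for every }n.
\end{equation}
This allows popularities to vanish for long stretches.

Section~\ref{sec:res} constructs the strategy, and Section~\ref{sec:opt} states and proves the main theorem. Section~\ref{sec:limits} gives a counterexample to random truncation and a hardness result. Section~\ref{sec:ccl} concludes, and the lemmas are proved in the Appendix.

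\section{Problem Resolution}\label{sec:res}

We first cap the ages (Problem~\ref{pb:2}) and then relax the capped problem to a convex one (Problem~\ref{pb:3}). The solutions are built in the reverse order.

We use \emph{systematic sampling} twice. Given $x_1,x_2,\ldots\in[0,1]$, draw $\xi$ uniformly from $[0,1)$, and select index $s$ if the interval $(\sum_{i<s}x_i,\sum_{i\le s}x_i]$ meets $\xi+\mathbb Z$. This can be done online. Among consecutive indices of total mass $m$, the number selected is $\lfloor m\rfloor$ or $\lceil m\rceil$ and has mean $m$. Hence its variance is at most $m$, and it is zero with probability $(1-m)^+$.

\subsection{Relaxed problem description}

Fix $\epsilon\in(0,1]$. Let $\gamma$ be the largest power of $1/2$ with $6\gamma\le\epsilon$. Let $\lambda_n\le 1$ be the largest power of $1/2$ not exceeding $(d_n+M/N)/2$. Put
\[
q=2^8\gamma^{-5},\qquad H_n=\frac1{\gamma^2\lambda_n},\qquad U=\frac{16B}{\gamma^4},\qquad W=\frac UM .
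\]
Both $q$ and $H_n$ are powers of two. Since $\lambda_n\ge d_n/4$ and $\lambda_n\ge M/(4N)$,
\begin{equation}\label{eq:basic}
\sum_n\frac1{H_n}\le\sum_n\lambda_n\le M,\qquad \sum_n\frac{v_n}{\lambda_n}\le4B,\qquad \sum_nv_nH_n\le U,\qquad H_n\le qN.
\end{equation}
Call file $n$ \emph{saturated} if $d_n=1$. There are at most $M$ saturated files, and they have $H_n\le q$. Every file has $v_n/d_n^2\ge\eta^{-2}$, with equality if it is unsaturated. Therefore $B\ge M\eta^{-2}$, and
\begin{equation}\label{eq:W}
v_nH_n^2\le\frac{16v_n}{\gamma^4d_n^2}\le W\qquad\text{for every unsaturated file}.
\end{equation}

\begin{pb}[Capped problem]\label{pb:2}
Over all strategies $\sigma$, minimize
\[
\widetilde J_T(\sigma)=\E_\sigma\sum_{t=1}^T\sum_{n=1}^Nw_{n,t}\min(X_{n,t},H_n).
\]
\end{pb}

We sort the files into classes and fix several time scales.
\begin{itemize}
\item If $M\ge q^4$, all files are \emph{slow}, and we set $\ell=\Delta=1$.
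\item If $M<q^4$, choose $A\in\{1,q^6,\dots,q^{6(q-1)}\}$ such that the files with $A<H_n\le q^6A$ satisfy $\sum v_nH_n\le U/q$. Such an $A$ exists because the $q$ ranges are disjoint. These files are \emph{ignored}. Files with $H_n\le A$ are \emph{fast}; by \eqref{eq:basic} there are at most $MA$ of them. The others are \emph{slow}, and they are unsaturated. We set $L_0=qA$, $\ell=q^4A$ and $\Delta=q^5A$.
\end{itemize}
Time is cut into \emph{epochs} of length $L=\max(\Delta,q\max_nH_n)$. Epochs are cut into \emph{frames} of length $\Delta$, and frames into \emph{segments} of length $\ell$. If there are fast files, segments are cut into \emph{blocks} of length $L_0$. All these lengths are powers of two. We now consider one epoch, number its slots $1,\dots,L$, condition on its first state, and write $S=(S_1,\dots,S_L)$.

\emph{Slow files.} A slow file $n$ has one variable $y_{n,t}\in[0,1]$ attached to each slot $t$. It encodes the fractional download
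\[
x_{n,t}=r_ny_{n,t},\qquad r_n=\min(1,2q^2/H_n).
\]
For $x\in[0,\infty)^L$ define
\begin{equation}\label{eq:Phi}
\Phi_n(x)=\sum_{t=1}^Lw_{n,t}\sum_{j=0}^{\min(H_n,t)-1}\Big(1-\sum_{s=t-j}^{t-1}x_s\Big)^+ .
\end{equation}
For integer $x$, this is the capped cost of file $n$ when its age starts at $1$ and it is downloaded in the slots with $x_t\ge1$. A given slot lies in at most $H_n^2$ of the intervals $[t-j,t-1]$ in \eqref{eq:Phi}. At most $\delta H_n$ of those miss another given slot at distance at most $\delta$. Hence:
\begin{itemize}
\item[(P1)] deleting mass $m$ from $x$ raises $\Phi_n$ by at most $m\,v_nH_n^2$;
\item[(P2)] moving mass $m$ by at most $\delta$ slots raises $\Phi_n$ by at most $m\,\delta\,v_nH_n$.
\end{itemize}

\emph{Fast files.} A \emph{word} is a sequence $\mathbf e=(e_1,\dots,e_k)$, $1\le k\le L_0$, of sets of at most $M$ fast files. Let $D\le L_02^{MAL_0}$ be the number of words. Each block has its own variable $y_{\mathbf e}\in[0,1]$ for each word, attached to the $k$-th slot of the block. It stands for the probability that the block begins with the downloads $\mathbf e$. Let $\mathcal W_t$ be the set of words attached to slot $t$. For $\mathbf e\in\mathcal W_t$, let $\chi_t(\mathbf e)\in[0,U]$ be the capped cost of the fast files in slot $t$ when their ages are $1$ at the start of the block and $\mathbf e$ is played. Write $\mathbf ee$ for the word $\mathbf e$ extended by the set $e$, and put $y_\emptyset=1$. The \emph{defect} of a block is
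\[
\sum_{\mathbf e:\ 0\le\operatorname{length}(\mathbf e)<L_0}\Big|y_{\mathbf e}-\sum_ey_{\mathbf ee}\Big|,
\]
and $\dft(y)$ is the sum of the defects of all blocks. If there are no fast files, we omit all these terms and set $D=0$.

The load in slot $t$ is $\rho_t(y)=\sum_{n\text{ slow}}x_{n,t}+\sum_{\mathbf e\in\mathcal W_t}|e_k|\,y_{\mathbf e}$, where $e_k$ is the last set of $\mathbf e$. Define
\begin{equation}\label{eq:f}
f(y,S)=\sum_{n\text{ slow}}\Phi_n(x_n)+\sum_{t=1}^L\sum_{\mathbf e\in\mathcal W_t}\chi_t(\mathbf e)y_{\mathbf e}+W\sum_{t=1}^L\big(\rho_t(y)-M\big)^++2UL_0\dft(y).
\end{equation}
This function is convex in $y$. We index all variables by $i$, and write $t(i)$ for the slot to which $y_i$ is attached. We call $y$ \emph{adapted} if each $y_i$ is a function of $S_1,\dots,S_{t(i)}$ with values in $[0,1]$.

\begin{pb}[Fractional problem on one epoch]\label{pb:3}
Over all adapted $y$, minimize $F(y)=\E f(y,S)$.
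\end{pb}

The restriction $x_{n,t}\le r_n$ forbids bursts. A good strategy may well use bursts, for instance by refreshing slow files only when the faster ones are unpopular. The next lemma shows that little is lost.

\begin{lemma}\label{lem:relax}
Fix a strategy $\pi$ and an epoch, and condition on the first state of the epoch. There is an adapted $y$ such that $F(y)$ is at most the expected cost of $\pi$ during the epoch plus $5UL/q$.
\end{lemma}

\subsection{An algorithmic solution for Problem~\ref{pb:3}}\label{sec:sgd}

Problem~\ref{pb:3} has one unknown for each variable and each history. Following \cite{ccg,zj}, we compute only the values needed along the observed history. Using $|z|=z^++(-z)^+$, write \eqref{eq:f} as
\[
f(y,S)=\sum_jc_j(S)\,z_j(y)^+,\qquad z_j(y)=\beta_j+\sum_i\alpha_{ji}y_i,\qquad 0\le c_j(S)\le\nu_j .
\]
Here $\alpha_{ji}$, $\beta_j$ and $\nu_j$ are deterministic. For the four parts of \eqref{eq:f} we take $\nu_j=v_n$, $U$, $W$ and $2UL_0$, respectively. Put
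\[
\|\alpha_j\|=\sum_i|\alpha_{ji}|,\qquad \mu_i=\sum_j\nu_j|\alpha_{ji}|>0,\qquad G=\sum_i\mu_i=\sum_j\nu_j\|\alpha_j\|.
\]
We have $H_nr_n\le2q^2$ and $\sum_nr_n\le2q^2M$, and each fast variable occurs in at most two absolute values. So the four parts contribute to $G$ at most $2q^2UL$, $DUL$, $(2q^2+D)UL$ and $8DUL$. With $K=9q^2(4q^2+10D)^2$, this gives
\begin{equation}\label{eq:G}
3G/\sqrt K\le UL/q .
\end{equation}

The randomized procedure $\mathsf Y(i,k)$ takes a history $S_1,\dots,S_{t(i)}$ as input. It starts from $Y=0$, performs the following round for $\tau=1,\dots,k-1$, and returns $Y$. All draws and recursive calls use fresh randomness.
\begin{enumerate}
\item Extend the history with the simulator to a path $S'$ of length $L$.
\item Draw $j$ with probability $\nu_j|\alpha_{ji}|/\mu_i$.
\item Draw $i_1,\dots,i_K$ independently, each equal to $i'$ with probability $|\alpha_{ji'}|/\|\alpha_j\|$. Set
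\[
\hat z=\beta_j+\frac{\|\alpha_j\|}{K}\sum_{p=1}^K\sgn(\alpha_{ji_p})\,\mathsf Y(i_p,\tau),
\]
where each recursive call receives the corresponding prefix of $S'$.
\item Set $g=\sgn(\alpha_{ji})\,\ind\{\hat z>0\}\,c_j(S')/\nu_j$. Replace $Y$ by the point of $[0,1]$ nearest to $Y-g/\sqrt K$.
\end{enumerate}
In slot $t(i)$ the cache computes $\hat y_i=\frac1K\sum_{k=1}^K\mathsf Y(i,k)$ from the observed history, using independent calls.

\begin{lemma}\label{lem:sgd}
For every adapted $y$, we have $\E f(\hat y,S)\le F(y)+UL/q$.
\end{lemma}

\subsection{An algorithmic solution for Problem~\ref{pb:2}}

The strategy $\sigma$ treats each epoch separately. It rounds $\hat y$ online with independent randomness, as follows.
\begin{itemize}
\item \emph{Fast files.} Having played $\mathbf e$ so far in the current block, it downloads the set $e$ with probability $\hat y_{\mathbf ee}/\sum_{e'}\hat y_{\mathbf ee'}$. If the denominator is zero, it plays the empty set.
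\item \emph{Slow files.} For each slow file independently, it applies systematic sampling to $(r_n\hat y_{n,t})_t$. Each selected slot adds a \emph{ticket} for that file to a common queue.
\item \emph{Queue.} In each slot, after the new tickets have arrived, every unit of bandwidth left by the fast files serves one ticket, as long as there are any. Tickets of saturated files go first. Serving a ticket downloads its file. Tickets that remain at the end of a frame are discarded.
\end{itemize}
Thus $\sigma$ never downloads more than $M$ files in a slot.

\begin{lemma}\label{lem:round}
Given $S$ and $\hat y$, and for any ages at the start of the epoch, the expected capped cost of $\sigma$ during the epoch is at most $f(\hat y,S)+6UL/q$.
\end{lemma}

\subsection{An algorithmic solution for Problem~\ref{pb:1}}

The strategy $\sigma$ may neglect some files forever. Our final strategy $\pi_\epsilon$ runs $\sigma$ in the background and \emph{overrides} each slot independently with probability $\gamma^2$. In an overridden slot it downloads the files selected by a fresh systematic sample from $(\lambda_1,\dots,\lambda_N)$. By \eqref{eq:basic} there are at most $M$ of them. In the other slots it follows $\sigma$, which is never told about the overrides.

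\begin{lemma}\label{lem:cap}
For every $T$, we have $J_T(\pi_\epsilon)\le(1+2\gamma)\widetilde J_T(\sigma)+2\gamma BT$.
\end{lemma}

\section{Optimality in Finite and Asymptotic Regimes}\label{sec:opt}

We need one more lemma, which compares $B$ with the optimum.

\begin{lemma}\label{lem:B}
We always have $J_T^*\le BT$. Under \eqref{eq:kappa}, $a^*\ge B/(2\kappa^2)$.
\end{lemma}

\begin{thm}\label{thm:main}
For each $\epsilon\in(0,1]$ there is a constant $C(\epsilon)$ with the following property. For all $1\le M\le N$ and every environment as in Section~I, the strategy $\pi_\epsilon$ uses at most $C(\epsilon)N^4$ operations of preprocessing and $C(\epsilon)N^2$ operations per slot, and
\begin{equation}\label{eq:main}
J_T(\pi_\epsilon)\le J_T^*+\epsilon BT\qquad\text{for all }T\ge C(\epsilon)N .
\end{equation}
If in addition the peak-to-average ratio is at most $\kappa$, then
\begin{equation}\label{eq:rel}
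\frac{a_{\pi_\epsilon}-a^*}{a^*}\le2\kappa^2\epsilon .
\end{equation}
One can take $C(\epsilon)=\exp\exp\exp(\operatorname{poly}(1/\epsilon))$. For instances with $M\ge q^4$, where $q^4=\Theta(\epsilon^{-20})$, one can take $C(\epsilon)=\exp(\operatorname{poly}(1/\epsilon))$.
\end{thm}

\begin{IEEEproof}
Let $T\ge qL$, and let $\pi$ be any strategy. By Lemmas~\ref{lem:relax}, \ref{lem:sgd} and~\ref{lem:round}, the expected capped cost of $\sigma$ in a complete epoch exceeds the expected cost of $\pi$ by at most $12UL/q$. By \eqref{eq:basic}, a final incomplete epoch has capped cost at most $UL\le UT/q$. Taking the infimum over $\pi$ gives
\[
\widetilde J_T(\sigma)\le J_T^*+13\,UT/q\le J_T^*+\gamma BT .
\]
Lemma~\ref{lem:cap} and the bound $J_T^*\le BT$ now yield
\[
J_T(\pi_\epsilon)\le(1+2\gamma)(J_T^*+\gamma BT)+2\gamma BT\le J_T^*+6\gamma BT .
\]
Since $L\le\max(q^{6q},q^2N)$, this proves \eqref{eq:main}. Letting $T\to\infty$ gives $a_{\pi_\epsilon}\le a^*+\epsilon B$, and Lemma~\ref{lem:B} gives \eqref{eq:rel}.

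It remains to count operations. There are $O(NL^3+DL)$ nonzero coefficients $\alpha_{ji}$, and they are the same in every epoch. We tabulate the distributions of steps 2 and 3 once, and sample from them by binary search. If $\mathsf Y(i,k)$ causes at most $n_k$ calls in all, we may take $n_k=1+K\sum_{\tau<k}n_\tau$, so $n_k=(K+1)^{k-1}$. Apart from recursion, a call simulates at most $KL$ steps, draws at most $K(K+1)$ indices, and evaluates at most $K$ coefficients $c_j$. At most $N+D$ variables are attached to a slot. Since $D$ and $K$ are bounded in terms of $\epsilon$ alone, the stated counts follow. In general $A\le q^{6q}$, so $D$ and $K$ are at most doubly exponential in $\operatorname{poly}(q)$. If $M\ge q^4$, then $D=0$, $K=144q^6$ and $L\le q^2N$.
\end{IEEEproof}

\begin{cor}\label{cor:asymp}
There are a sequence $\epsilon_N\to0$ and a strategy $\pi$, using $O(N^5)$ operations of preprocessing and $O(N^3)$ operations per slot, such that
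\[
\frac{a_\pi-a^*}{a^*}\le2\kappa^2\epsilon_N
\]
for every instance with $N$ files and peak-to-average ratio at most $\kappa$, whatever the value of $M$.
\end{cor}

\begin{IEEEproof}
Use $\pi_{\epsilon_N}$ with $\epsilon_N=1/k$, where $k\le N$ is the largest integer with $C(1/k)\le\max(N,C(1))$.
\end{IEEEproof}

In the setting of \cite[Theorem~3]{tang}, all files share one positive popularity function $\omega$ on a finite set of modes. Then \eqref{eq:kappa} holds with $\kappa=\max\omega/\min\omega$. Corollary~\ref{cor:asymp} therefore gives the same vanishing relative gap without independence, identical statistics, a fixed ratio $N/M$, or ergodicity.

\section{An Example and a Hardness Result}\label{sec:limits}

We first show that the strategy of \cite{tang} does not suffice in our setting. For identical files, that strategy $\hat\pi$ takes a stationary single-file policy that is optimal under the average rate constraint $M/N$. This policy proposes a download with probability $\xi_{x,r}$ at age $x$ and mode $r$. The strategy carries out at most $M$ of the proposals in each slot.

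\begin{prop}\label{prop:ex}
Let $N=2M$, and let all files share one stationary mode process with two modes. The modes have popularities $0.2$ and $1.8$, and the mode switches with probability $0.9$ in each slot. Then $a^*=1.5N$, while the relaxed problem of \cite{tang} has value at most $1.2N$. Moreover, $(a_{\hat\pi}-a^*)/a^*$ is at least a positive constant independent of $N$.
\end{prop}

\begin{IEEEproof}
Let $n_t$ be the number of files of age at least $3$. For $t\ge2$ at most $M$ files have age $1$, so $\sum_nX_{n,t}\ge1.5N+n_t$. Alternating between two halves of the files gives total age $1.5N$. The mean popularity is $1$, so $a^*=1.5N$.

Downloading a file exactly when the mode is unpopular has rate $1/2$. Conditioning on the previous mode, its cost per file is $\frac12\cdot1.64+\frac12\cdot0.36\,(1+1/0.9)=1.2$.

Suppose that $\xi_{2,r}=1$ in both modes. Then the single-file policy keeps the age at most $2$, and the rate constraint forces strict alternation in steady state. The law of the mode at age $1$ is then invariant under two transitions, hence uniform, and the cost is $1.5$. This contradicts optimality. So $\xi:=\xi_{2,r}<1$ for some $r$, and $\xi$ does not depend on $N$.

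Under $\hat\pi$, at least $M-n_t$ files have age $2$ in slot $t\ge2$, and mode $r$ has probability $1/2$. Hence $\E n_{t+1}\ge(1-\xi)(M/2-\E n_t)$. The long-run average of $\E n_t$ is thus at least $(1-\xi)M/4$. Since popularities are at least $0.2$, the relative gap is at least $(1-\xi)/60$.
\end{IEEEproof}

Next we show that the dependence on $\epsilon$ in Theorem~\ref{thm:main} cannot be polynomial.

\begin{thm}\label{thm:hard}
Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm runs in time polynomial in the instance size, $T$ and $1/\epsilon$, and achieves expected cost at most $J_T^*+\epsilon BT$ for all $T$ above a fixed polynomial in the instance size and $1/\epsilon$. This holds even for explicitly listed deterministic periodic popularities with $N=2M$ and peak-to-average ratio at most $3$.
\end{thm}

\begin{IEEEproof}
We reduce from three-dimensional matching, using the dummy-item idea of Lenstra, Shmoys and Tardos~\cite{lst}. We are given three sets of $k$ elements and $m\ge k$ triples that cover all elements. We must decide whether some $k$ triples cover all elements.

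\emph{Construction.} Put $\Gamma=16m$ and $P=2m\Gamma^2$. For $i\in\{0,1,2\}$, \emph{zone} $i$ consists of the slots $\Gamma^i(m+j)$ with $0\le j<m$. Give each element of the first set its own slot in zone $0$, and each element of the third set its own slot in zone $2$. Give each element of the second set that lies in $g$ triples its own $g-1$ slots in zone $1$. Call these $m+k$ slots \emph{marked}. Marked slots $s<s'$ satisfy $s/s'\le1-1/(2m)$. They satisfy $s/s'\ge1/(2\Gamma)$ if they lie in the same zone or in adjacent zones, and $s/s'\le2/\Gamma^2$ otherwise.

Let $M=m$. There is one file for each triple, with $v_n=1$, and there are $m$ \emph{blockers}, with $v_n=2$. For a triple $n$, let $\phi_n(t)=1/s$, where $s$ is the first marked slot at or after $t$ that belongs to an element of $n$. Put $\phi_n(t)=0$ if there is none. The popularities have period $2P$:
\begin{itemize}
\item For $1\le t\le P$, a triple has $w_{n,t+1}=\phi_n(t)-\phi_n(t+1)$. A blocker has $w_{n,t+1}=2$, except that the first blocker has $w_{n,t+1}=0$ when $t$ is marked.
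\item For $P<t\le2P$, a triple has $w_{n,t+1}=1$ and a blocker has $w_{n,t+1}=0$.
\end{itemize}
The peak-to-average ratio is at most $3$, and $B\le6m$.

\emph{One period.} Consider the cost of slots $2,\dots,2P+1$. Suppose that triple $n$ starts at age $1$ and is downloaded in slots $t_1<t_2<\dots\le P$, and put $t_0=0$. Compared with no downloads, its cost in slots $2,\dots,P+1$ drops by $\sum_i(t_i-t_{i-1})\phi_n(t_i)$. Each term, which we call a \emph{saving}, is at most $1$. Let
\[
C_0=mP+2(mP-m-k)+\sum_{n\text{ triple}}\sum_{t=1}^P(t+1)w_{n,t+1}-(m+k).
\]

If a matching exists, download each matched triple in its slots of zones $0$ and $2$. Download each other triple in one of its slots of zone $1$. Download each blocker whenever its next popularity is positive, and all triples in every slot of the second half. The savings total at least $m+k-2k/\Gamma^2$. So the period costs at most $C_0+1/(8\Gamma)$, and the triples start the next period at age $1$.

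Conversely, suppose that a period costs less than $C_0+1/(2\Gamma)$, from any initial ages. Let $j$ be the number of times that a blocker is not downloaded although its next popularity is $2$. Each such omission costs at least $2$, and the first half contains at most $m+k+j$ downloads of triples. The cost is therefore at least $C_0+j$, so $j=0$. Triples are then downloaded in the first half only in marked slots, at most one per slot, and every marked slot must yield a saving above $1-1/(2\Gamma)$. By the ratio bounds, each marked slot is used by a triple containing its element, and no triple is used twice in the same zone or in adjacent zones. So $m-k$ distinct triples are used in zone $1$ and in no other marked slot. The remaining $k$ triples cover the second set by construction, and they cover the other two sets because they fill zones $0$ and $2$. They form a matching.

\emph{Decision.} Take $\epsilon=1/(144mP\Gamma)$ and $T=2Ph+1$, where $h$ is a sufficiently large polynomial in $m$. Slot $1$ costs $m$. Put $\Theta=m+h(C_0+1/(2\Gamma))$. Without a matching, every schedule costs at least $\Theta$. With a matching, $J_T^*+\epsilon BT\le\Theta-h/(4\Gamma)$. By Markov's inequality, the algorithm then produces a cost below $\Theta$ with probability at least $h/(4\Gamma\Theta)=1/\operatorname{poly}(m)$. Repeating the run places three-dimensional matching in RP.
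\end{IEEEproof}

Unless $\mathrm{NP}=\mathrm{RP}$, the same argument rules out $\epsilon=N^{-c}$ in \eqref{eq:main}, for any fixed $c>0$, with polynomial running time and polynomial starting horizon. Indeed, pad the instance to a polynomially larger number $N$ of files, keeping $M=m$, with files of constant popularity $2^{-N}$. This leaves $B=O(m)$ and changes all costs up to a polynomial horizon by an exponentially small amount.

\section{Conclusion}\label{sec:ccl}

We gave an approximation scheme for AoI-optimal cache updating when the popularities are driven by an observed Markov chain that can be simulated. The additive guarantee needs no further assumption. With bounded peak-to-average ratios it becomes a relative guarantee, and it extends the asymptotic optimality of \cite{tang} to heterogeneous, correlated and non-ergodic files and to every bandwidth. The scheme is not practical as it stands. We do not know whether $C(\epsilon)$ can be made singly exponential for small $M$, or whether a relative guarantee is possible without a bound on $\kappa$.

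\appendix

\subsection{Proof of Lemma~\ref{lem:relax}}

We first build $y$ causally along each sample path of $\pi$. For the fast files, let $y_{\mathbf e}$ be the indicator that $\pi$ begins the block with $\mathbf e$. The defect is zero. The second part of \eqref{eq:f} is at most the true cost of the fast files, since resetting and capping only lower the ages. For a slow file with $H_n\le2q^2$ we have $r_n=1$, and we put $x_{n,t}=u_{n,t}$.

\emph{Smoothing.} The remaining slow files are unsaturated. For each of them, cut the epoch into \emph{windows} of length $b_n=H_n/q$. The first download of $n$ by $\pi$ in a window creates a \emph{job} of mass $1$. The job is alive from that slot to the end of the next window, or to slot $L$ if there is no next window. Let $p_t\le M$ be the number of jobs, over all files, created in slot $t$.

In slot $t$ we distribute a budget $p_t$ among the live jobs, in order of nondecreasing $b_n$. Each job receives the minimum of its remaining mass, $q/b_n$, and the remaining budget. Let $x_{n,t}$ be the total given to the jobs of file $n$. At most two of them are alive, so $x_{n,t}\le2q/b_n=r_n$. The total given out is at most $p_t$, so $\rho_t(y)\le M$.

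\emph{Backlog.} Fix a power of two $b$, and call a job with $b_n\le b$ a \emph{$b$-job}. Call slot $t$ \emph{$b$-tight} if the $b$-jobs receive the whole budget $p_t$. Let $Z_t$ be the remaining mass, after service in slot $t$, of the $b$-jobs alive in that slot, and put $Z_0=0$. If $t$ is $b$-tight, then $Z_t\le Z_{t-1}$. Otherwise, every unfinished live $b$-job has just received $q/b_n\ge q/b$, so there are at most $Mb/q$ of them. By induction,
\begin{equation}\label{eq:backlog}
Z_t\le Mb/q\qquad\text{for all }t.
\end{equation}

\emph{Lost mass.} If a job is unfinished at the end of its second window, its remaining mass is \emph{lost}, and we call that window \emph{bad}. Let $I$ be a bad window, of length $b$. The job in question received $q/b$ in every slot of $I$ that is not $b$-tight. So there are fewer than $b/q$ such slots. In each of them the mass created exceeds the mass given to $b$-jobs by at most $M$, and in a $b$-tight slot it does not exceed it. With \eqref{eq:backlog}, the mass lost by all $b$-jobs during $I$ is at most $2Mb/q$.

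Any two windows are nested or disjoint. Hence the maximal bad windows are disjoint, and every loss is a loss of an $|I|$-job during a maximal bad window $I$. The total lost mass is therefore at most $2ML/q$.

\emph{Cost.} For a smoothed file, we pass from $u_n$ to $x_n$ in three steps. First, move every download to the first download of its window, and reduce the mass there to $1$; the reduction does not change $\Phi_n$. Second, move the mass of each job to the slots in which it is served. Unserved mass of a job from the last window is moved to slot $L$, where it has no effect on $\Phi_n$. Third, delete the lost mass.

The first two steps move a total mass of at most $ML$, by at most $b_n$ and $2b_n$ slots respectively. By (P2) and \eqref{eq:W}, they cost at most $3W/q$ per unit of mass. By (P1), the third step costs at most $W$ per unit. Thus $f(y,S)$ is at most the cost of $\pi$ in the epoch plus $5MWL/q=5UL/q$.

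Finally, $y_i$ depends only on the randomness of $\pi$ and on the environment up to slot $t(i)$, including earlier epochs. By the Markov property, $\E[y\mid S]$ is adapted. Jensen's inequality gives $F(\E[y\mid S])\le\E f(y,S)$, which proves the lemma.

\subsection{Proof of Lemma~\ref{lem:sgd}}

Let $\bar y_i^k$ be the mean output of $\mathsf Y(i,k)$, as a function of the input history. Then $\bar y^k$ is adapted. Consider step 3 with $\tau=k$, for a given index $j$ and a given path $S$. The law of $\hat z$ does not depend on the calling variable. Let $\theta_j^k(S)$ be the probability that $\hat z>0$. The estimate $\hat z$ has mean $z_j(\bar y^k)$ and variance at most $\|\alpha_j\|^2/K$.

For all real $z$, $z'$ and $\hat z$, we have $z^+\le z\ind\{\hat z>0\}+|\hat z-z|$ and $(z')^+\ge z'\ind\{\hat z>0\}$. Hence
\[
z_j(\bar y^k)^+-z_j(y)^+\le\theta_j^k(S)\sum_i\alpha_{ji}(\bar y_i^k-y_i)+\|\alpha_j\|/\sqrt K .
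\]
For constant terms, which have $\|\alpha_j\|=0$, the left side is zero. Multiply by $c_j(S)$, sum over $j$ and take expectations. Since $\bar y^k$ and $y$ are adapted,
\begin{equation}\label{eq:sub}
F(\bar y^k)-F(y)\le\sum_i\mu_i\,\E\big[\bar g_i^k(\bar y_i^k-y_i)\big]+\frac G{\sqrt K},
\qquad
\bar g_i^k=\frac1{\mu_i}\E\Big[\sum_j\alpha_{ji}c_j(S)\theta_j^k(S)\ \Big|\ S_1,\dots,S_{t(i)}\Big].
\end{equation}

Fix $i$ and its history, and run $\mathsf Y(i,K+1)$. Let $Y^k$ be the iterate before round $k$, and let $g^k$ be the value of $g$ in that round. They are independent, with means $\bar y_i^k$ and $\bar g_i^k$. Since $|g^k|\le1$,
\[
(Y^{k+1}-y_i)^2\le(Y^k-y_i)^2-2g^k(Y^k-y_i)/\sqrt K+1/K .
\]
Summing over $k$ gives $\sum_{k=1}^Kg^k(Y^k-y_i)\le\sqrt K$. Taking means gives $\sum_{k=1}^K\bar g_i^k(\bar y_i^k-y_i)\le\sqrt K$. By \eqref{eq:sub} and convexity, $\bar y=\frac1K\sum_{k=1}^K\bar y^k$ satisfies $F(\bar y)\le F(y)+2G/\sqrt K$.

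Given $S$, the value $\hat y_i$ has mean $\bar y_i$ and variance at most $1/K$. Also $|f(\hat y,S)-f(\bar y,S)|\le\sum_i\mu_i|\hat y_i-\bar y_i|$. So $\E f(\hat y,S)\le F(y)+3G/\sqrt K$, and \eqref{eq:G} completes the proof.

\subsection{Proof of Lemma~\ref{lem:round}}

Fix $S$ and $\hat y$. Let $y'$ agree with $\hat y$ on the slow variables, and let $y'_{\mathbf e}$ be the probability that $\sigma$ begins the block with $\mathbf e$. Then $\dft(y')=0$, and
\[
\sum_e|y'_{\mathbf ee}-\hat y_{\mathbf ee}|=\Big|y'_{\mathbf e}-\sum_e\hat y_{\mathbf ee}\Big|\le|y'_{\mathbf e}-\hat y_{\mathbf e}|+\Big|\hat y_{\mathbf e}-\sum_e\hat y_{\mathbf ee}\Big| .
\]
By induction on the word length, $\sum_{\mathbf e\in\mathcal W_t}|y'_{\mathbf e}-\hat y_{\mathbf e}|$ is at most the defect of the block containing $t$. In each of the $L_0$ slots of the block, replacing $\hat y$ by $y'$ therefore raises the second and third parts of \eqref{eq:f} by at most $U+WM=2U$ times that defect. The fourth part pays for this, so $f(y',S)\le f(\hat y,S)$.

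Suppose for the moment that every ticket is served immediately. Suppose also that the ages of slow files are reset to $1$ at the start of the epoch, and those of fast files at the start of each block. By the properties of systematic sampling, the expected capped cost of the slow and fast files then equals the first two parts of $f(y',S)$. We account for four differences.

\emph{Ignored files.} They cost at most $UL/q$.

\emph{Resets.} A reset changes the capped age of file $n$ only during the next $H_n$ slots, and by at most $H_n$. Resets of that file are at least $qH_n$ slots apart. By \eqref{eq:basic}, the total effect is at most $\sum_nv_nH_nL/q\le UL/q$.

\emph{Delays.} Tickets are delayed only if $M<q^4$, and then by less than $\Delta\le H_n/q$ slots. At most $ML$ tickets are served. By (P2) and \eqref{eq:W}, delays cost at most $UL/q$.

\emph{Discarded tickets.} No ticket of a saturated file is discarded. Indeed, such files are slow only if $M\ge q^4$; then there are no fast files, and their at most $M$ tickets go first in every slot. By (P1) and \eqref{eq:W}, each discarded ticket costs at most $W$.

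Let $Q_t$ be the number of fast downloads and new tickets in slot $t$, so that $\E Q_t=\rho_t(y')$. Within a frame, the queue length obeys $Z_t=(Z_{t-1}+Q_t-M)^+$ and starts from zero. The number of tickets discarded at the end of the frame is thus the largest sum of $Q_t-M$ over a final part of the frame, possibly empty. Write $Q(I)=\sum_{t\in I}Q_t$. That number is at most
\[
M(\ell-1)+\sum_I\big(Q(I)-M\ell\big)^+,
\]
where $I$ ranges over the segments of the frame. In both cases of the construction, $M(\ell-1)\le M\Delta/q$ and $M\ell\ge q^4$.

The slow files contribute independently to $Q(I)$, with total variance at most $\ell\sum_nr_n\le2q^2M\ell\le2(M\ell/q)^2$. The fast files, if any, contribute $q^3$ independent block counts in $[0,ML_0]$, with total variance at most $q^3(ML_0)^2\le(M\ell/q)^2$. Therefore
\[
\E\big(Q(I)-M\ell\big)^+\le\sum_{t\in I}\big(\rho_t(y')-M\big)^++2M\ell/q .
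\]
Summing over the epoch, discarded tickets cost in expectation at most the third part of $f(y',S)$ plus $3UL/q$.

The four additional terms sum to $6UL/q$, which proves the lemma.

\subsection{Proof of Lemma~\ref{lem:cap}}

We start with an inequality. Let $w_1,\dots,w_g\in[0,v]$, $m=\sum_jw_j/v$ and $H\in(0,\infty]$. The sum below is smallest when the mass sits on the earliest indices, so
\begin{equation}\label{eq:mass}
\sum_{j=1}^gw_j\min(j,H)\ge v\int_0^m\min(x,H)\,dx\ge\frac v2\,m\min(m,H).
\end{equation}

Condition on the environment and on the randomness of $\sigma$. Fix a file and drop its index. Let $t_1<\dots<t_k$ be its downloads under $\sigma$ before slot $T$, and put $t_0=0$ and $t_{k+1}=T$. Let $g_i=t_{i+1}-t_i$ and $m_i=\sum_{t_i<t\le t_{i+1}}w_t/v$. Let $X_t$ be the age under $\pi_\epsilon$, and let $X'_t\ge X_t$ be the age if only the override downloads were made. These occur independently with probability $\gamma^2\lambda=1/H$ in each slot, so $\E X'_t\le H$. Put $\zeta_0=0$, and $\zeta_i=\E X_{t_i}\le H$ for $1\le i\le k$.

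For $t=t_i+j$ with $1\le j\le g_i$,
\[
X_t\le\min(j,X'_t)+X_{t_i}\ind\{\text{slot }t_i\text{ is overridden}\},
\]
where the last term is absent for $i=0$. The override in slot $t_i$ is independent of $X_{t_i}$, so
\begin{equation}\label{eq:over}
\E X_t\le\min(j,H)+\gamma^2\zeta_i .
\end{equation}
In particular, $\zeta_{i+1}\le\min(g_i,H)+\gamma^2\zeta_i$. Since $\sum_i\min(g_i,H)^2\le HT$, the triangle inequality gives $\|\zeta\|_2\le\sqrt{HT}+\gamma^2\|\zeta\|_2$. Hence $\sum_i\zeta_i^2\le2HT$.

Let $\widetilde c$ be the capped cost of the file under $\sigma$. By \eqref{eq:over}, its expected cost under $\pi_\epsilon$ is at most $\widetilde c+\gamma^2v\sum_im_i\zeta_i$. We have
\[
\gamma^2m_i\zeta_i\le\gamma\,m_i\min(m_i,H)+\gamma^3\zeta_i^2/4 .
\]
For $m_i\le H$ this is the inequality of arithmetic and geometric means, and for $m_i>H$ it follows from $\zeta_i\le H$. By \eqref{eq:mass}, the expected cost is at most
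\[
(1+2\gamma)\widetilde c+\gamma^3vHT/2=(1+2\gamma)\widetilde c+\gamma vT/(2\lambda).
\]
Sum over the files, use \eqref{eq:basic}, and remove the conditioning.

\subsection{Proof of Lemma~\ref{lem:B}}

In every slot, download an independent systematic sample from $(d_1,\dots,d_N)$. This is a strategy with $\E X_{n,t}\le1/d_n$. Since $w_{n,t}\le v_n$, we get $J_T^*\le BT$.

Now take any strategy $\pi$. The downloads of file $n$ before slot $T$ cut $\{1,\dots,T\}$ into $I_n\le T$ intervals, and $\sum_nI_n\le N+MT$. Apply \eqref{eq:mass} with $H=\infty$ to each interval. By the Cauchy--Schwarz inequality, first over the intervals and then under the expectation, the expected cost of file $n$ is at least
\[
\E\frac{\big(\sum_tw_{n,t}\big)^2}{2v_nI_n}\ge\frac{\big(\sum_t\E w_{n,t}\big)^2}{2v_n\,\E I_n}\ge(1-o(1))\frac{v_nT^2}{2\kappa^2\,\E I_n}.
\]
The numbers $\E I_n/(T+N)$ are feasible in \eqref{eq:B}. Hence $J_T(\pi)\ge(1-o(1))BT^2/(2\kappa^2(T+N))$, and so $a_\pi\ge B/(2\kappa^2)$.

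\end{document}
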